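# On the Connectivity of Neural Network Layers under Mutual Angular Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

The theory of mutual angular regularization studies layers of $m$ hidden units in $\mathbb R^d$ whose pairwise non-obtuse angles are at least $\theta$. We ask whether any such layer can be moved continuously to any other without violating the constraint. There is room for exponentially many units, so one might expect no obstruction at linear width. We give an exact answer for every fixed $\theta\in(0,\pi/2)$, all large $d$ and all $m\le(2+\cos\theta)d$. The set of layers is disconnected if and only if $1/\cos\theta$ is an odd integer $2r+1$, $r$ divides $d-1$, and $m\ge(d-1)\cot^2(\theta/2)$. The only obstruction is a classical system of equiangular lines. We also determine the angles at which a local search for diversity can be trapped. In particular, at any linear width, the minimum angle of infinitesimally jammed layers can converge only to $\pi/2$ or to one of $\arccos\frac13,\arccos\frac15,\arccos\frac17,\dots$

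## 1 Introduction

A common way to limit redundancy in a learned model is to make its components point in different directions. The mutual angular regularizer (MAR) [1] does this by rewarding large angles between components. Xie, Deng and Xing [2] analyzed it for neural networks through a lower bound $\theta$ on the angles between hidden units. Their estimation error bound improves as $\theta$ grows, while their approximation error bound gets worse. Later work imposes such angle bounds as hard constraints during training [3].

These error bounds concern a minimizer over the whole constrained set, whereas training moves through that set in small steps. This raises two questions: (1) is the set connected? (2) at which angles can a layer become stuck while its diversity is being increased?

Both answers turn out to be arithmetic. In high dimension, the constraint $\theta=\arccos\frac13\approx70.53^\circ$ first disconnects the set at exactly $2d-2$ units. With $\theta=70^\circ$ or $\theta=71^\circ$ the set is still connected at $2.3d$ units.

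This paper makes three contributions.

- We characterize exactly when the set is connected for $m\le(2+\cos\theta)d$ and large $d$, and identify every layer outside its main component (Theorem 1).
- We find all limiting angles of traps up to width $2d$, and of infinitesimally jammed layers at every linear width, together with the width each angle requires (Theorem 2).
- We give explicit bounds for all $m$ and $d$. They show that, at a fixed angle, a slack of order $(\log m)/d$ removes every barrier (Theorem 3).

Section 2 describes the constrained set and the obstruction. Section 3 states and proves the results, and Section 4 works out examples. Earlier work is discussed in Section 5, and open cases in Section 6.

## 2 Layers with Mutual Angular Constraints

### 2.1 The Set of Diverse Layers

Angles do not depend on the lengths of the nonzero weight vectors, so we normalize them. This does not affect connectivity. A *layer* is a tuple $W=(w_1,\dots,w_m)$ of unit vectors in $\mathbb R^d$, where $m\ge2$ and $d\ge3$. Put
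$$g_{ij}=w_i\cdot w_j,\qquad \operatorname{coh}(W)=\max_{i\ne j}|g_{ij}|,\qquad \mathcal D(\mu)=\{W:\operatorname{coh}(W)\le\mu\}.$$
The angle condition of [2] is $W\in\mathcal D(\cos\theta)$. The set $\mathcal D(\mu)$ is compact and semialgebraic. It therefore has finitely many components, each compact and path-connected.

### 2.2 Locks

Let $r\ge1$ and $q\ge2$ be integers, and let $d=rq+1$ and $\mu=1/(2r+1)$. Split $\mathbb R^d$ orthogonally into a line, spanned by a unit vector $e$, and $q$ subspaces of dimension $r$. In each subspace take the $r+1$ unit vertices of a regular simplex centered at the origin. For every vertex $v$ form
$$\sqrt\mu\,e+\sqrt{1-\mu}\,v .$$
Two of these vectors have inner product $-\mu$ if they come from the same simplex, and $\mu$ otherwise. We call this system, in any order and with any sign changes, a *lock of angle* $\theta=\arccos\mu$. Its size is
$$(r+1)q=(1+1/r)(d-1)=(d-1)\cot^2(\theta/2).$$
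It is the standard construction of equiangular lines at this angle [4, 5].

## 3 Connectivity Analysis

A component other than the main one contains a layer whose angles cannot be enlarged. We show that the touching units of such a layer share a common direction and fall into simplices. An explicit motion then separates the simplices unless they form a lock.

### 3.1 Setup

- A *contact* of $W$ is a pair $i\neq j$ with $|g_{ij}|=\operatorname{coh}(W)$. It is positive or negative according to $s_{ij}=\operatorname{sign}g_{ij}$. The *core* $K$ is the set of units that have a contact.
- A *trap at level $\nu$* is a component of $\mathcal D(\nu)$ on which the coherence is identically $\nu$. From a trap, the minimum angle cannot be raised without first being lowered. Necessarily $\nu<1$.
- Every component of $\mathcal D(\mu)$ contains a trap: minimize the coherence on it, and take the component of a minimizer at the minimum level.
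- A velocity $(\dot w_i)$ with $\dot w_i\perp w_i$ is *admissible* if $s_{ij}\dot g_{ij}\le0$ on all contacts. As in [6], $W$ is *infinitesimally jammed* if every admissible velocity has the form $\dot w_i=Aw_i$ with $A$ skew-symmetric.

Changing the signs of units preserves contacts, traps and jamming.

### 3.2 Connected Components

**Theorem 1.** *Fix $\theta\in(0,\pi/2)$ and let $\mu=\cos\theta$. For all $d\ge d_0(\theta)$ and all $m\le(2+\mu)d$, the layers in $\mathcal D(\mu)$ that contain no lock of angle $\theta$ form exactly one component. Moreover, $\mathcal D(\mu)$ is disconnected if and only if, for some integer $r\ge1$,*
$$\mu=\frac1{2r+1},\qquad r\mid d-1,\qquad m\ge\Big(1+\frac1r\Big)(d-1).$$

Since $1+1/r\le2$, the theorem gives the exact first disconnecting width whenever a lock exists and $d$ is large.

#### 3.2.1 Proof

The first lemma produces the main component. Write
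$$\sigma=\sqrt{2\ln(6m^2)/(d-2)} .$$

**Lemma 1.** *For any layers $W,W'$ there is a layer $Y\in\mathcal D(\sigma)$ with $y_i\perp w_i,w_i'$ and $|y_i\cdot w_j|,|y_i\cdot w_j'|\le\sigma$ for all $i,j$. If $\mu\ge2\sigma$, then $\mathcal D(\mu)$ lies in a single component of $\mathcal D(\mu+2\sigma^2/\mu)$.*

*Proof.* Draw the $y_i$ independently, each uniform on the unit sphere of a $(d-2)$-dimensional subspace orthogonal to $w_i$ and $w'_i$. For $\|z\|\le1$, the standard bound on spherical caps gives $\Pr(|y_i\cdot z|>\sigma)\le2e^{-(d-2)\sigma^2/2}$. There are fewer than $5m^2/2$ conditions, so all of them hold with positive probability.

Let $W,W'\in\mathcal D(\mu)$. Along the path $w_i\cos t+y_i\sin t$, $0\le t\le\pi/2$, the coherence is at most
$$\mu\cos^2t+2\sigma\sin t\cos t+\sigma\sin^2t\le\mu+\frac{\sigma^2}{\mu-\sigma}\le\mu+\frac{2\sigma^2}\mu .$$
The same construction joins $W'$ to $Y$. ∎

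The next lemma says that a lock cannot be opened. It is known in substance [6, 7], and we include a proof for completeness.

**Lemma 2.** *If $W$ is infinitesimally jammed, its $SO(d)$-orbit is a component of $\mathcal D(\operatorname{coh}W)$. Every lock is infinitesimally jammed. Hence, if one layer in a component of $\mathcal D(\cos\theta)$ contains a lock of angle $\theta$, all layers in that component do.*

*Proof.* Suppose that layers $W^n\in\mathcal D(\operatorname{coh}W)$ outside the orbit converge to $W$. Rotate each $W^n$ so that $W$ is a nearest point of the orbit. A limit point of $(W^n-W)/\|W^n-W\|$ is then a nonzero admissible velocity orthogonal to all infinitesimal rotations, which is impossible. So the orbit is open as well as closed and connected.

For each simplex $C$ of a lock we have $\sum_i(\mathbf 1_C(i)-1/q)w_i=0$. Take the inner product with $\sum_j(\mathbf 1_C(j)-1/q)\dot w_j$ and sum over $C$. This gives
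$$\sum_{i\ne j}\big(\mathbf 1[i,j\text{ in the same simplex}]-1/q\big)\,\dot g_{ij}=0 .$$
For an admissible velocity every term is nonnegative, so all $\dot g_{ij}$ vanish. A velocity that preserves all inner products of a spanning system to first order is an infinitesimal rotation [6, Lemma 2.1]. The last assertion follows by restricting a path to the units of the lock. ∎

We now extract first- and second-order information from an arbitrary trap.

**Lemma 3.** *Every trap at level $\nu>0$ contains a layer $W$ that admits a row-stochastic matrix $(N_{ij})_{i,j\in K}$, supported on contacts, with the following properties.*

*(i) For $i,j,k\in K$, we have $\nu w_i=\sum_lN_{il}s_{il}w_l$ and $N_{ij}N_{jk}N_{ki}=N_{ik}N_{kj}N_{ji}$.*

*(ii) Every core unit has at least $d-1$ contacts.*

*(iii) The symmetric matrix $T_{ij}=s_{ij}\sqrt{N_{ij}N_{ji}}$ has norm at most $1$ and has the eigenvalue $\nu$ with multiplicity at least $d$.*

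*(iv) If $\emptyset\ne P\subseteq K$ and every unit of $P$ has at most $b$ contacts outside $P$, then*
$$|P|\ge(1+\nu)\big(d-b-1-\sqrt{2b|P|}\big).$$

We call such a layer *balanced*.

*Proof.* Choose an open neighborhood $U$ of the trap whose closure meets $\mathcal D(\nu)$ only in the trap. For even $p$, let $W^{(p)}$ minimize $E_p=\sum_{i<j}g_{ij}^p$ on $\overline U$. Then $\operatorname{coh}(W^{(p)})^p\le m^2\nu^p$, so a subsequence converges to a layer $W$ in the trap. For large $p$ in this subsequence, $W^{(p)}$ lies in $U$ and is a local minimizer of $E_p$.

In this proof $w_i$ and $g_{ij}$ refer to $W^{(p)}$, while contacts and the core refer to $W$. The numbers $m,d$ are fixed, $p\to\infty$, and $c$ denotes positive constants independent of $p$. Put
$$S_i=\sum_{j\ne i}|g_{ij}|^{p-1},\qquad\lambda_i=\sum_{j\ne i}g_{ij}^p,\qquad S=\min_{i\in K}S_i .$$
Since $S\ge(\nu-o(1))^{p-1}$, there is $\kappa<1$ such that
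$$|g_{ij}|^{p-2}\le\kappa^pS\quad\text{whenever }i\ne j\text{ is not a contact.}\tag{1}$$
In particular $\lambda_i/S_i\to\nu$ for $i\in K$.

*Part (i).* Stationarity gives
$$\sum_{j\ne i}g_{ij}^{p-1}w_j=\lambda_iw_i.\tag{2}$$
Passing to a further subsequence, define $N_{ij}=\lim|g_{ij}|^{p-1}/S_i$ for distinct $i,j\in K$, and $N_{ii}=0$. By (1), $N$ is stochastic and supported on contacts. The first identity is the limit of (2) divided by $S_i$. The second holds before taking the limit.

*Part (ii).* Let $i\in K$ and move $w_i$ along a great circle in a direction $v\perp w_i$. The second derivative of $E_p$ is nonnegative, so
$$(p-1)\sum_{j\ne i}g_{ij}^{p-2}(v\cdot w_j)^2\ge\lambda_i\|v\|^2.$$
Let $[v]_i^2$ be the sum of $(v\cdot w_j)^2$ over $j=i$ and the contacts $j$ of $i$. On these contacts $g_{ij}^{p-2}\le2S_i/\nu$. Together with (1), this gives
$$[v]_i^2\ge c\|v\|^2/p\tag{3}$$
for $v\perp w_i$, which proves (ii). For general $v$, the vector $v'=v-(v\cdot w_i)w_i$ satisfies $[v']_i\le(1+\sqrt m)[v]_i$ and $\|v\|^2\le[v]_i^2+\|v'\|^2$. So (3) holds for all $v$, with a smaller $c$.

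*Part (iii).* The norm bound follows from $2|T_{ij}x_ix_j|\le N_{ij}x_i^2+N_{ji}x_j^2$. Let $M_p$ be the symmetric matrix on $K$ with diagonal entries $\lambda_i/S_i$ and off-diagonal entries $-g_{ij}^{p-1}/\sqrt{S_iS_j}$. Then $M_p\to\nu I-T$.

Define $\varphi(v)=(\sqrt{S_i}\,v\cdot w_i)_{i\in K}$. By (3), $\|\varphi(v)\|^2\ge cS\|v\|^2/p$. By (2) and (1),
$$(M_p\varphi(v))_i=S_i^{-1/2}\sum_{j\notin K}g_{ij}^{p-1}\,v\cdot w_j=O(\kappa^p\sqrt S\,\|v\|).$$
Thus $M_p$ has norm $o(1)$ on a $d$-dimensional subspace, and its limit has nullity at least $d$.

*Part (iv).* The principal submatrix $T_P$ has trace zero and norm at most $1$. So at most $|P|/(1+\nu)$ of its eigenvalues are $\ge\nu$. Let $L$ be the span of its other eigenvectors. On $L$ the form $\nu I-T_P$ is positive definite.

Fix $i_0\in P$. Let $V$ consist of the vectors $v$ such that $\varphi(v)|_P\in L$ and $v\perp w_j$ for every contact $j\notin P$ of $i_0$. For $v\in V$, inequality (3) at $i_0$ gives
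$$Q(v):=\varphi(v)|_P^{\mathsf T}\,(M_p)_P\,\varphi(v)|_P\ge cS\|v\|^2/p .\tag{4}$$
By (2),
$$Q(v)=\sum_{i\in P,\,j\notin P}g_{ij}^{p-1}(v\cdot w_i)(v\cdot w_j).$$

If (iv) fails, then $\dim V\ge d-b-|P|/(1+\nu)>1+\sqrt{2b|P|}$. The skew-symmetric matrices whose rows lie in $V$ then form a space of dimension $\binom{\dim V}2>b|P|$. One of them, $B$, has Frobenius norm $1$ and satisfies $Bw_i\cdot w_j=0$ for every contact with $i\in P$ and $j\notin P$. Let $v_1,\dots,v_d$ be its rows.

Rotate the units of $P$ by $e^{tB}$ and leave the others fixed. The second derivative of $E_p/p$ at $t=0$ is
$$(p-1)\sum_{i\in P,\,j\notin P}g_{ij}^{p-2}(Bw_i\cdot w_j)^2-\sum_{l=1}^dQ(v_l)\le pm^2\kappa^pS-cS/p,$$
by (1) and (4). This is negative for large $p$, contradicting local minimality. ∎

The next two lemmas concern a sequence of balanced layers with $d\to\infty$, $m=O(d)$ and levels $\nu\to\mu>0$. All $o(\cdot)$ terms are uniform over the units.

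**Lemma 4.** *Suppose that $m\le(2+\mu)d$, or that the layers are infinitesimally jammed. After sign changes, there is a vector $\zeta$ with $\|\zeta\|^2=\mu$ and $w_i\cdot\zeta=\mu+o(1)$ for every $i\in K$.*

*Proof.* Let $\ell=\lfloor\ln\ln d\rfloor$. Let $\xi_i$ be the projection of $w_i$ onto the span of the top $\ell$ eigenvectors of $\sum_{j\in K}w_jw_j^{\mathsf T}$. The remaining eigenvalues are at most $m/\ell$. Hence, for every $i\in K$,
$$\sum_{j\in K}(g_{ij}-\xi_i\cdot\xi_j)^2\le m/\ell.\tag{5}$$

Partition the unit ball of this span into $d^{o(1)}$ cells of diameter at most $1/\ell$. Call a core unit $j$ *typical* if the cell of $\xi_j$ contains the projections of at least $\sqrt d$ core units. Only $o(d)$ core units are not typical. The mean of $n$ distinct units has squared norm at most $\nu+1/n$. Projecting the mean of the units in a cell shows that
$$\|\xi_j\|^2\le\mu+o(1)\quad\text{for typical }j.\tag{6}$$

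Call a contact $j$ of $i$ *good* if $j$ is typical and $|g_{ij}-\xi_i\cdot\xi_j|\le\ell^{-1/4}$. By (5), each core unit has at most $b=o(d)$ contacts that are not good. By Lemma 3(ii), it has at least $d-o(d)$ good ones. If $i$ is typical and $j$ is a good contact of $i$, then $|\xi_i\cdot\xi_j|=\mu+o(1)$. So (6) gives, for some $\delta=o(1)$,
$$\|\xi_i\|^2=\mu+o(1),\qquad\operatorname{dist}(i,j):=\min_\pm\|\xi_i\pm\xi_j\|\le\delta .$$

Join typical units at distance at most $\delta$, and call the resulting components *clusters*. The $\delta$-ball around a typical unit contains at least $d/2$ units. Hence at most $2m/d=O(1)$ balls of radius $2\delta$ cover the typical units, and each cluster has diameter $O(\delta)$. Each unit of a cluster has at most $b$ contacts outside it. We claim that there is only one cluster.

If $m\le(2+\mu)d$, Lemma 3(iv) shows that each cluster has at least $(1+\mu)d-o(d)>m/2$ units, and the claim follows.

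Suppose instead that the layer is infinitesimally jammed. Let $i\in K$, and let $v$ be orthogonal to $w_i$ and to its contacts. The velocity equal to $v$ at $i$ and zero elsewhere is admissible, so it is given by a matrix $A$. By Lemma 3(i), $w_i$ is a combination of the other units, and so $v=Aw_i=0$. Consequently the span of each cluster has codimension at most $b$.

Let $P,P'$ be distinct clusters. Consider the skew-symmetric matrices $B$ with $Bw_i\cdot w_j=0$ on all contacts leaving $P$. They form a space of dimension at least $\binom d2-bm$. For each of them, the velocity equal to $Bw_i$ on $P$ and zero elsewhere is admissible, so it is given by a skew-symmetric $A$. Then $A$ vanishes on the span of $P'$, and $B-A$ vanishes on the span of $P$. This confines $B$ to a space of dimension at most $b^2=o(d^2)$, a contradiction. The claim is proved.

There is therefore a vector $\zeta$ with $\|\zeta\|^2=\mu$ and $\xi_j=\pm\zeta+o(1)$ for all typical $j$. Every core unit $i$, typical or not, has a good contact $j$, and $w_i\cdot\xi_j=\xi_i\cdot\xi_j$. Thus $|w_i\cdot\zeta|=\mu+o(1)$, and we choose the signs accordingly. ∎

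**Lemma 5.** *Under the conclusion of Lemma 4, $\mu=1/(2r+1)$ for an integer $r\ge1$. For large $d$, the core splits into blocks of size $r+1$, and the negative contacts are exactly the pairs inside a block. On these pairs $N_{ij}=\mu+o(1)$.*

*Proof.* Put $u_i=w_i-\zeta$. Then $u_i\cdot u_j=g_{ij}-\mu+o(1)$. This equals $1-\mu+o(1)$ for $i=j$, is at most $o(1)$ for $i\ne j$, and equals $-2\mu+o(1)$ on negative contacts.

Fix $i\in K$. Let $C_i$ consist of $i$ and its negative contacts. Put $\alpha_i=\nu$, and $\alpha_j=N_{ij}$ for $j\in C_i\setminus\{i\}$. Lemma 3(i) reads
$$\sum_{j\in C_i}\alpha_jw_j=\sum_{j\in K\setminus C_i}N_{ij}w_j.$$
The inner product with $\zeta$ shows that the two coefficient sums differ by $o(1)$. Hence the vectors
$$y=\sum_{j\in C_i}\alpha_ju_j,\qquad y'=\sum_{j\in K\setminus C_i}N_{ij}u_j$$
differ by $o(1)$. Their index sets are disjoint, so $y\cdot y'\le o(1)$. Therefore
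$$\|y\|^2+\|y'\|^2=\|y-y'\|^2+2y\cdot y'=o(1).\tag{7}$$

For $j\in C_i\setminus\{i\}$ we have $y\cdot u_j\le(1-\mu)\alpha_j-2\mu^2+o(1)$. By (7), all the $\alpha_j$ are bounded away from zero, and $|C_i|=O(1)$.

For $k\in K\setminus C_i$, every term of $y\cdot u_k$ is at most $o(1)$, and their sum is $o(1)$. Thus $u_j\cdot u_k=o(1)$ for all $j\in C_i$, so no negative contact leaves $C_i$. It follows that $C_j\subseteq C_i$ for $j\in C_i$, and equality holds by symmetry. The sets $C_i$ are the required blocks.

If $|C_i|=r+1$, then
$$o(1)=\sum_{j\in C_i}y\cdot u_j=(1-\mu-2r\mu)\sum_{j\in C_i}\alpha_j+o(1).$$
Since $r$ is a bounded integer, $\mu=1/(2r+1)$ for large $d$. In particular, all blocks have the same size. If $r=0$, there are no negative contacts. Lemma 3(i), at the core unit minimizing $w_i\cdot\zeta>0$, then gives $\nu\ge1$, which is impossible.

Finally, $y\cdot u_j=(1+\mu)\alpha_j-2\mu\sum_k\alpha_k+o(1)$ for $j\in C_i$. So $\alpha_j=\alpha_i+o(1)=\mu+o(1)$. ∎

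The last lemma turns this asymptotic description into an exact one.

**Lemma 6.** *Let $W$ lie in a trap at level $0<\nu\le1/(2r+1)$, where $r\ge1$. Suppose that its core splits into blocks of size $r+1$ whose internal pairs are exactly the negative contacts. Suppose also that $w_i\cdot\zeta>0$ on the core for some $\zeta$. Then $\nu=1/(2r+1)$, and some layer in the trap contains a lock of angle $\arccos\nu$.*

*Proof.* Let $z_C$ be the mean of block $C$. For $i\in C$,
$$w_i\cdot z_C=\|z_C\|^2=a:=\frac{1-r\nu}{r+1}.\tag{8}$$
We have $a\ge\nu$, with equality exactly when $\nu=1/(2r+1)$. We make three motions, each short enough that no new contact appears.

*First motion.* Keep the units outside the core fixed. With $z_C$ always denoting the current mean, solve
$$\dot w_i=(z_C\zeta^{\mathsf T}-\zeta z_C^{\mathsf T})w_i\qquad(i\in C).$$
The matrix is skew-symmetric, so each block moves rigidly and (8) persists. For a short time $h_i=w_i\cdot\zeta$ stays positive. For $i\in C$ and $j\in C'\ne C$,
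$$\dot g_{ij}=h_i(z_C\cdot w_j-a)+h_j(z_{C'}\cdot w_i-a).\tag{9}$$
Let $F(t)$ be the maximum of $0$ and all the differences $g_{ij}-a$ between different blocks. Then $F(0)=0$, and (9) gives $F(t)\le2\|\zeta\|\int_0^tF$. By Gronwall's inequality, $F\equiv0$. Both terms in (9) are therefore nonpositive, and the motion stays in the trap.

Suppose that $i\in C$ and $j\in C'$ are still in contact at a small time $t_1>0$. Then $g_{ij}\equiv\nu$ on $[0,t_1]$, so (9) forces $z_C\cdot w_j\equiv a$. This is an average of numbers that are at most $\nu\le a$. Hence $a=\nu$, and $g_{i'j}\equiv\nu$ for all $i'\in C$. Applying the same argument to each pair $(i',j)$ shows that all pairs between $C$ and $C'$ are contacts. Thus $z_C\cdot z_{C'}=a$, and so $z_C=z_{C'}$.

*Second motion.* At time $t_1$, group the blocks that are connected through contacts. If a group has $q'\ge2$ blocks, then $\nu=1/(2r+1)$ and the blocks have a common mean $z$ with $\|z\|^2=\nu$. The inner products between any two of these blocks average to $\nu$, so they all equal $\nu$. The vectors $w_i-z$ then form $q'$ mutually orthogonal regular simplices in $z^\perp$. The group spans $rq'+1$ dimensions. If this equals $d$, the group is a lock and we are done.

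Otherwise, choose a unit vector $f$ orthogonal to the group. Rotate its blocks in the plane of $z$ and $f$ through distinct small angles $t_C$. The inner products between blocks become $\nu\cos(t_C-t_{C'})<\nu$. After doing this for every such group, all contacts lie inside blocks.

*Third motion.* For $i\in C$, replace $w_i$ by the normalization of $w_i+sz_C$, where $s>0$ is small. The inner products inside blocks become $(-\nu+\eta)/(1+\eta)$, with $\eta=(2s+s^2)a>0$. We have reached coherence below $\nu$ along a path in $\mathcal D(\nu)$, which is impossible in a trap. ∎

We can now prove Theorem 1. For large $d$ we have $\mu\ge3\sigma$. By Lemma 1, $\mathcal D(\mu-\sigma)$ is nonempty and lies in one component $\mathcal C_0$ of $\mathcal D(\mu)$. By Lemma 2, no layer of $\mathcal C_0$ contains a lock of angle $\theta$.

Suppose that, for arbitrarily large $d$ and some $m\le(2+\mu)d$, another component has a layer without such a lock. By Lemma 2, none of its layers has one. This component contains a trap at a level $\nu\in(\mu-\sigma,\mu]$, so $\nu\to\mu$. Lemmas 3–5 show that $\mu=1/(2r+1)$ and supply the hypotheses of Lemma 6. That lemma produces a lock of angle $\theta$, a contradiction. This proves the first assertion.

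It follows that $\mathcal D(\mu)$ is disconnected exactly when one of its layers contains such a lock. The three stated conditions are necessary for this. Conversely, suppose that they hold. Apply Lemma 1 to any layer whose first units form a lock, and replace the remaining units by the corresponding $y_i$. The result lies in $\mathcal D(\mu)$. ∎

### 3.3 Angles of Traps

We turn to the second question. At linear width, the best possible angle tends to $\pi/2$ by Lemma 1. Traps with a positive limiting level are therefore far from optimal.

**Theorem 2.** *Fix $1\le\rho<\infty$, and consider sequences with $d\to\infty$ and $\limsup m/d\le\rho$. Let*
$$\Lambda_\rho=\Big\{\frac1{2r+1}:\ r\in\{1,2,\dots\},\ 1+\frac1r\le\rho\Big\}.$$

*(a) If $\rho\le2$, the set of positive limits of levels of traps is exactly $\Lambda_\rho$.*

*(b) For every $\rho$, the set of positive limits of coherences of infinitesimally jammed layers is exactly $\Lambda_\rho$.*

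Thus the worst limiting level is a step function of the width. For $1<\rho\le2$ it equals $1/(2\lceil1/(\rho-1)\rceil+1)$. For infinitesimally jammed layers it stays at $1/3$ for all $\rho\ge2$.

#### 3.3.1 Proof

By Lemma 2, locks realize every element of $\Lambda_\rho$ in both parts.

Conversely, take traps with levels $\nu\to\mu>0$ and choose a balanced layer in each. In part (b) the trap is an orbit by Lemma 2, so the balanced layer is itself infinitesimally jammed. Lemmas 4 and 5 apply in both parts and give $\mu=1/(2r+1)$. It remains to prove that $\rho\ge1+1/r$.

If $\nu\le\mu$ infinitely often, this follows from Lemma 6. So assume that $\nu>\mu$. The identity (8) still holds, now with $a<\nu$. Since $z_C\cdot z_{C'}\le a$, no two blocks have all their cross pairs in contact.

We claim that $\min(N_{ij},N_{ji})=o(1)$, uniformly over positive contacts. Let $(i,j)$ be a positive contact, and let $j'\ne j$ lie in the block of $j$. With $y'$ as in (7),
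$$o(1)=y'\cdot u_{j'}\le(1-\mu)N_{ij'}-2\mu N_{ij}+o(1),$$
so
$$N_{ij'}\ge2\mu N_{ij}-o(1).\tag{10}$$
Suppose that $N_{ij}$ and $N_{ji}$ stay bounded away from zero along a subsequence. By (10), so does $N_{ij'}$. By Lemma 3(i),
$$N_{j'i}\ge N_{ij}N_{jj'}N_{j'i}=N_{ij'}N_{j'j}N_{ji},$$
and $N_{j'j}=\mu+o(1)$ by Lemma 5. So $N_{j'i}$ is also bounded away from zero. Applying (10) to $(j,i)$ and to each $(j',i)$ shows that all pairs between the two blocks are contacts. This contradiction proves the claim.

Write $T=T_-+T_+$, where $T_-$ keeps the entries inside blocks. By the claim, summing over positive contacts,
$$\|T_+\|_F^2=\sum N_{ij}N_{ji}\le o(1)\sum(N_{ij}+N_{ji})=o(d).$$
Let $q$ be the number of blocks. The vectors that are constant on blocks form a $q$-dimensional subspace of $\mathbb R^{(r+1)q}$. By Lemma 3(iii), it meets the $\nu$-eigenspace of $T$ in dimension at least $d-rq$. On this intersection $x^{\mathsf T}T_-x\le0$, and hence $x^{\mathsf T}T_+x\ge\nu\|x\|^2$. Therefore
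$$(d-rq)\nu^2\le\|T_+\|_F^2=o(d).$$
This gives $m\ge(r+1)q\ge(1+1/r)d-o(d)$. ∎

#### 3.3.2 Extensions

The same lemmas give explicit statements that need no asymptotics.

**Theorem 3.** *Let $m\ge2$ and $d\ge3$ be arbitrary.*

*(a) If $\mu\ge2\sigma$, any two layers of $\mathcal D(\mu)$ are joined by a path with coherence at most $\mu+\dfrac{4\ln(6m^2)}{(d-2)\mu}$.*

*(b) Every trap has level at most $\max\{0,(m-d)/d\}$.*

*(c) If $\mu\ge\sigma+\max\{2\sigma,(m-d)/d\}$, then $\mathcal D(\mu)$ is connected.*

*Proof.* Part (a) restates Lemma 1. For a trap at level $\nu>0$, the matrix $T$ has trace zero, so Lemma 3(iii) gives $\nu d\le|K|-d\le m-d$. This proves (b). Under the hypothesis of (c), every component of $\mathcal D(\mu)$ meets $\mathcal D(\mu-\sigma)$ by (b). By Lemma 1, that set is nonempty and lies in one component of $\mathcal D(\mu)$. ∎

## 4 Examples

In the first three examples $d$ is large.

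**The angle $\arccos\frac13$.** The lock consists of the vectors $(e_1\pm\sqrt2\,e_k)/\sqrt3$ for $2\le k\le d$. The set of layers is connected for $m\le2d-3$ and disconnected for $2d-2\le m\le7d/3$.

**The angle $\arccos\frac15$.** The answer depends on the parity of the input dimension. For odd $d$, connectivity first fails at $m=3(d-1)/2$. For even $d$, it holds for all $m\le11d/5$.

**Equiangular systems that do not lock.** For $\mu=1/(1+2\sqrt2)$ there are $\lfloor3(d-1)/2\rfloor$ equiangular lines in $\mathbb R^d$ [5], as many as for $\mu=1/5$. By Theorem 1, they can be moved to a nearly orthogonal system without any angle dropping below $\arccos\mu$.

**Quadratic width.** The root system $D_d$ is infinitesimally jammed for $d\ge4$ [6, Corollary 3.4]. A velocity of its lines extends antipodally to the roots, so its $d(d-1)$ lines form an infinitesimally jammed layer of coherence $1/2$. Theorems 1 and 2 therefore need some restriction on the width.

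## 5 Related Works

### 5.1 Diversity and Optimization Landscapes

The constraint studied here is the one analyzed in [2] and imposed during training in [3]. Those works concern generalization and algorithms. Connectivity of sublevel sets of the training loss has been studied in [8, 9]. Our results concern the angular constraint itself and involve no data or activation function. For the smooth frame potential $\sum g_{ij}^2$, every local minimizer is global [10]. Theorem 2 describes how the corresponding statement fails for the minimum angle.

### 5.2 Rigidity of Packings

The closest work is that of Fickus, Jasper and Mixon [7]. They certify strong local optimality for line packings built from strongly regular graphs. A lock is the packing given by their formula for a complete multipartite graph, and we do not claim its local optimality as new. Lemma 3(ii) is a smoothed form of their observation that a line with too few contacts can be lifted away.

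Cohn, Jiao, Kumar and Torquato [6] study jamming of particular spherical codes. They credit Connelly, and Roth and Whiteley, with the principle that infinitesimal jamming implies jamming. Equilibrium stresses and second-order stress tests are standard tools of rigidity theory [11]. Baryshnikov, Bubenik and Kahle [12] used balanced stresses to study the topology of hard-sphere configuration spaces.

Our contribution is the converse of these certificates: in the stated ranges, nothing other than a lock can disconnect the space, and no other limiting angle can occur. We know of no earlier classification of this kind.

### 5.3 Equiangular Lines

Neumann showed that more than $2d$ equiangular lines force $1/\cos\theta$ to be an odd integer (see [4]). Jiang, Tidor, Yao, Zhang and Zhao [5] determined the maximum number of equiangular lines at these angles for large $d$, and locks attain it. The idea of finding a common direction and subtracting it is taken from this literature, especially [13]. There, equiangularity is a hypothesis. Here we assume only inequalities between angles, and equiangularity is a conclusion.

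## 6 Conclusions

For every fixed angle, large $d$ and width up to $(2+\cos\theta)d$, we have determined exactly when the set of diverse layers is connected. Its only obstruction is a lock. The same angles are the only limiting angles below $\pi/2$ of infinitesimally jammed layers at any linear width.

Two cases remain open. When no lock exists, we have only a lower bound on the first disconnecting width. For $\rho>2$, we have not classified traps that fail to be infinitesimally jammed.
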